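# Exact Extrapolated Data Generation with Shared Features: A Complete Structural Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the feature distribution under an unseen combination of specifications can be recovered in the structural framework SEDGE of Zhang et al. For specifications that share features, that work offers only approximate identifiability, assuming that almost no data are lost to selection. We give a necessary and sufficient condition for exact generic identifiability, with no assumption on how much data are lost. It applies to every graph of the framework and every set of training combinations, provided the densities are positive and the features are continuous or have sufficiently many states. The condition reaches far outside the affine hull of the training combinations. For example, with independent features and distinct parent sets, two training combinations of $n$ binary specifications determine all $2^n$. For finite variables, we also obtain an estimator that converges at the parametric rate.

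## 1 Introduction

Generative models are often asked for data with a combination of properties that no training example has. Before designing a sampler for such a request, one should know whether the training data determine the answer.

Zhang et al. [1] formulate this question in a Bayesian network in which features generate specifications, and specifications decide which samples are observed. They identify the novel distribution when groups of specifications share no features (their Theorem 1). For shared features, they state that it is not identifiable (their Proposition 2). They then obtain approximate identifiability under a "conservative" assumption that unselected data are rare (their Theorem 3).

A second line of work recovers a novel distribution as a product of powers of observed ones [2, 3], or through an analogous identity in a latent space [4]. In the present setting, this requires the target to lie in the affine hull of the training combinations. Covering all combinations of $n$ binary specifications then takes $n+1$ training combinations. The requirement is sharp for unrestricted additive energy models [2].

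In this paper, we use a property that these product formulas ignore: each factor of a Bayesian network is normalized. Together with the missing edges of the graph, normalization imposes nonlinear constraints on the unobserved part of the population. Evans and Didelez [5] used constraints of this type to recover a discrete joint distribution from all of its conditionals $p(\mathbf x\mid\mathbf z)$. Here nearly all of those conditionals may be missing, and we determine which of the missing ones can be recovered.

Our contributions are as follows. 1) We give a necessary and sufficient criterion for generic identifiability of the novel distribution, for arbitrary feature graphs, parent sets and training combinations (Theorem 1). 2) We show that the graph presented as non-identifiable in [1] is generically identifiable when the features have enough states, and that the conservative assumption alone gives no guarantee in total variation (Propositions 1 and 2, Corollary 1). 3) We prove a finite-sample bound (Theorem 2).

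## 2 Initial Thoughts

Consider the running example of [1], which we call $\mathcal G_2$:
$$X_1\to Z_1\leftarrow X_2\to Z_2\leftarrow X_3 .$$
The training data contain only $\mathbf Z=(1,0)$ and $\mathbf Z=(0,1)$, and the target is $(1,1)$. The feature $X_2$ is shared, and the target is not on the line through the two training combinations.

Suppose that $X_1$ has three states and that we observe the following conditional laws of $X_1$.

| | $\mathbf Z=(1,0)$ | $\mathbf Z=(0,1)$ |
|---|---|---|
| $X_2=1$ | $(2,1,1)/4$ | $(1,2,2)/5$ |
| $X_2=2$ | $(1,2,1)/4$ | $(2,1,2)/5$ |

In the population, $X_1$ is independent of $X_2$. Its law is therefore a mixture of the two entries in either row. The first row forces its second and third probabilities to agree, and the second row forces its first and third to agree. Hence $X_1$ is uniform, and the mixing weight $P(Z_1=1\mid X_2)$ is $4/9$. Bayes' rule now gives the mechanism $p(z_1\mid x_1,x_2)$. Reweighting the $(0,1)$ data by the odds of this mechanism produces the target exactly.

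Thus the graph can anchor a mechanism, after which the corresponding specification can be switched at will. It remains to find which mechanisms are anchored, and what must be observed for the others.

## 3 Exact Structural Extrapolation

We set up the problem in Sec. 3.1, treat two specifications in Sec. 3.2, and give the general criterion in Sec. 3.3. All proofs are in Appendix B.

### 3.1 Formulation

We follow [1]. Features $\mathbf X=(X_1,\dots,X_d)$ and specifications $\mathbf Z=(Z_1,\dots,Z_n)$ are the nodes of a known directed acyclic graph $\mathcal G$, in which all parents are features. The graph among the features is arbitrary. Each node $v$ has either finitely many states, $m_v\ge2$, or the state space $[0,1]$, in which case $m_v=\infty$.

A *model* $p$ consists of one conditional density $p_v$ for each node given its parents. We call $p_v$ a *mechanism*, and $p(\mathbf x,\mathbf z)=\prod_v p_v$. The following holds throughout.

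**Assumption 1 (Positivity).** All mechanisms are continuous and strictly positive.

A sample is selected ($S=1$) with probability $s(\mathbf z)$, where $s$ is continuous. The set of training combinations $\mathcal A=\{\mathbf z:s(\mathbf z)>0\}$ is nonempty, and we observe $p^{\mathcal D}(\mathbf x,\mathbf z)\propto p(\mathbf x,\mathbf z)s(\mathbf z)$.

The training law determines $p(\cdot\mid\mathbf z)$ for $\mathbf z\in\mathcal A$. Conversely, any model $p'$ with these conditionals reproduces the training law with $s'(\mathbf z)\propto s(\mathbf z)p(\mathbf z)/p'(\mathbf z)$. We call such a $p'$ *equivalent* to $p$. The novel distribution $p(\mathbf X\mid\mathbf z^*)$ is *identifiable at $p$* if $p'(\cdot\mid\mathbf z^*)=p(\cdot\mid\mathbf z^*)$ for every equivalent $p'$.

Under the supremum norm, the models form an open convex subset of a closed affine subspace of a Banach space. A property is *generic* if it holds outside a countable union of nowhere dense sets. When all variables are finite, we require it to hold outside a proper algebraic subset, and hence almost everywhere. Only the true model is taken to be generic; its competitors $p'$ are arbitrary.

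**Notations.** We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. "Earlier" refers to a fixed topological order. Integrals over finite spaces are sums, and $\mathrm{TV}$ is total variation distance.

### 3.2 Extrapolation with Two Specifications

Take the graph $\mathcal G_2$, binary specifications, and $\mathcal A=\{(1,0),(0,1)\}$.

#### 3.2.1 Identifiable Case: A Private Feature Interacts with the Shared One

Let $a_u$ and $b_u$ be the observed densities of $X_1$ given $X_2=u$, under $\mathbf Z=(1,0)$ and $\mathbf Z=(0,1)$ respectively.

**Assumption 2 (Distinct lines).** We have $a_u\ne b_u$ for every $u$, and the lines through $a_u$ and $b_u$ are not all the same.

**Proposition 1.** *Under Assumption 2, these lines have exactly one common point. Write it as $\pi(u)a_u+(1-\pi(u))b_u$. Then*
$$p(\mathbf x\mid 1,1)\ \propto\ p^{\mathcal D}(\mathbf x\mid 0,1)\,\frac{\pi(x_2)\,a_{x_2}(x_1)}{(1-\pi(x_2))\,b_{x_2}(x_1)} .$$

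Assumption 2 involves only observed distributions, and it places no restriction on $P(S=0)$.

#### 3.2.2 Non-Identifiable Case: Only the Shared Feature Matters

If the private features have no effect, identifiability can fail badly, however little data are lost.

**Proposition 2.** *For every $\eta\in(0,1)$, there are two models on $\mathcal G_2$ and one selection function with the following properties. The training laws coincide. In both models, $P(S=0)\le\eta$ and $P(S=0\mid Z_i=1)\le\eta$ for $i=1,2$. The two distributions $p(\mathbf X\mid1,1)$ are at total variation distance $(1-\eta^2)/(1+\eta^2)$.*

The approximation in Proposition 4 and Theorem 3 of [1] is not quantified there. Proposition 2 shows that it cannot be a total variation bound that tends to zero with these probabilities alone.

### 3.3 Extrapolation with Multiple Specifications

The general criterion has three ingredients. The first describes what the training combinations fail to separate.

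**Definition 1 (Relations).** A *relation* on a set $I$ of specifications is a continuous function $\ell(\mathbf z)=c+\sum_{Z_i\in I}\ell_i(z_i)$ that vanishes on $\mathcal A$.

For finite specifications, all relations on $I$ vanish at $\mathbf z^*$ exactly when the one-hot encoding of $\mathbf z^*_I$ lies in the affine hull of the encodings of $\{\mathbf z_I:\mathbf z\in\mathcal A\}$.

The second ingredient collects the nodes whose normalizing constants can be passed back to a given set of features.

**Definition 2 (Towers).** For a nonempty set $U$ of features, the *tower* $T(U)$ is defined along the topological order. A node $v$ belongs to $T(U)$ if $\mathrm{pa}(v)=U$, or if $U\subseteq\mathrm{pa}(v)\subseteq\mathrm{fa}(u)$ for some parent $u$ of $v$ with $u\in T(U)$.

The third divides the nodes into two kinds.

**Definition 3 (Free and anchored nodes).** Let $\Delta$ be the smallest family of feature sets that contains $\emptyset$, is closed under taking subsets, and obeys two rules.

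- **(R1)** If the specifications in $T(U)$ admit a nonzero relation, then $U\in\Delta$.
- **(R2)** If $\mathrm{pa}(X_j)\in\Delta$, then $\mathrm{fa}(X_j)\in\Delta$.

A node $v$ is *free* if $\mathrm{pa}(v)\in\Delta$, and *anchored* otherwise. Let $C_j$ be the set of free specifications that are children of $X_j$.

The argument of Sec. 2 needed $X_1$ to have three states. To state the general requirement, put
$$\kappa(W)=1+\sum_{v\in T(W)}(m_v-1)\prod_{u\in\mathrm{pa}(v)\setminus W}m_u,\qquad \theta(W)=1-\prod_{t\in W}\Big(1-\frac1{m_t}\Big).$$

**Assumption 3 (Enough states).** Whenever $W$ is the parent set of an anchored node, $\kappa(W)\theta(W)<1$. Here $1/\infty=0$ and $\infty\cdot0=0$.

This holds automatically when the features are continuous. For $\mathcal G_2$ with binary specifications, four states per feature suffice.

**Theorem 1.** *For any $\mathcal G$, $\mathcal A$ and $\mathbf z^*$, consider the condition*
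$$\text{for every feature }X_j,\text{ every relation on }C_j\text{ vanishes at }\mathbf z^*.\tag{$\star$}$$

*(a) If $(\star)$ and Assumption 3 hold, then $p(\mathbf X\mid\mathbf z^*)$ is identifiable at generic $p$.*

*(b) If $(\star)$ fails, then $p(\mathbf X\mid\mathbf z^*)$ is non-identifiable on an open dense set of models. This holds even if the selection function is known, and it does not need Assumption 3.*

*Under Assumption 3, condition $(\star)$ is therefore necessary and sufficient for generic identifiability.*

For finite specifications, $(\star)$ can be checked in time polynomial in the size of $\mathcal G$ and of the encoded list $\mathcal A$. Indeed, only parent sets have nonempty towers, $\Delta$ is generated by sets of the form $\mathrm{pa}(v)$ and $\mathrm{fa}(X_j)$, and each test on relations is a linear system.

The criterion is especially simple for independent features, which form the canonical representation of [1].

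**Corollary 1.** *Suppose that there are no edges among the features, and that each specification is binary with between $1$ and $k$ parents. Let $r$ be the largest number of specifications with the same parent set. Suppose that every feature is continuous or has at least $(r+1)k$ states.*

*(a) Suppose that no specification's parent set is contained in another's. Then $p(\mathbf X\mid\mathbf z^*)$ is generically identifiable if and only if each value $z_i^*$ occurs in some training combination.*

*(b) The smallest $\mathcal A$ that makes all $2^n$ distributions generically identifiable has exactly $r+1$ elements.*

In (a), the basic coverage assumption of [1] already gives exact recovery, however many features are shared. In (b), distinct parent sets reduce the number of training combinations from the $n+1$ of the affine hull condition to two.

**Overview of the theory.** Anchored mechanisms are generically determined by the data, because their normalization equations outnumber the perturbations that the graph allows. Free mechanisms behave like unnormalized factors, because their normalizers can be absorbed elsewhere. An affine hull condition is then needed only among the free children of one feature at a time. Both the affine hull condition of [2] and the hypotheses of Theorem 1 of [1] imply $(\star)$.

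Towers matter when the features are dependent. Let $X_3$ and $X_4$ both have the root nodes $X_1,X_2$ as parents. Let $\mathrm{pa}(Z_1)=\{X_1,X_2,X_3\}$, $\mathrm{pa}(Z_2)=\{X_1,X_2,X_4\}$ and $\mathcal A=\{(1,0),(0,1)\}$. Both specifications lie in $T(\{X_1,X_2\})$, so both are free, and the relation $z_1+z_2-1$ violates $(\star)$ at $(1,1)$. If the edge $X_1\to Z_2$ is deleted, both become anchored and $(\star)$ holds.

**On the assumptions.** Appendix C shows that Assumption 3 cannot be dropped from part (a), and discusses genericity for continuous variables.

## 4 Model Estimation and Data Generation

Selection generally makes $p^{\mathcal D}(z_i\mid\mathrm{pa}(Z_i))$ differ from the true mechanism. We therefore fit the conditionals $p(\mathbf x\mid\mathbf z)$, which selection leaves unchanged.

Let all variables be finite, and let $\mathcal M_\tau$ be the set of models whose mechanisms are everywhere at least $\tau>0$. For each $\mathbf z\in\mathcal A$, let $e_{\mathbf z}$ be the empirical law of $N_{\mathbf z}$ independent samples from $p(\cdot\mid\mathbf z)$. Choose
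$$\hat p\in\arg\min_{p'\in\mathcal M_\tau}\ \max_{\mathbf z\in\mathcal A}\mathrm{TV}\big(p'(\cdot\mid\mathbf z),e_{\mathbf z}\big),$$
and generate data from $\hat p(\mathbf x\mid\mathbf z^*)$.

**Theorem 2.** *Suppose that $(\star)$ and Assumption 3 hold. For generic $p$ and every $\tau$ with $p\in\mathcal M_\tau$, there is a constant $C$ such that, for all sample sizes,*
$$\mathbb E\,\mathrm{TV}\big(\hat p(\cdot\mid\mathbf z^*),p(\cdot\mid\mathbf z^*)\big)\le C\sum_{\mathbf z\in\mathcal A}N_{\mathbf z}^{-1/2}.$$
*The constant depends on the selection function only through $\mathcal A$.*

## 5 Conclusion and Discussions

Sharing features does not by itself prevent exact extrapolation. Under our assumptions, the only generic obstruction is a relation among the free children of a single feature that the target violates. This can be read from the graph and the training combinations before any data are collected.

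**Limitations.** The graph must be known and the variables observed. Positivity excludes deterministic specifications, which [1] allows. When a tower of anchored nodes contains continuous variables, our genericity is only topological. We do not settle sufficiency for state spaces that violate Assumption 3. The constant in Theorem 2 is not uniform in $p$, and we make no claim that $\hat p$ can be computed efficiently.

# Appendices

## A Related Work

**Extrapolation.** One group of results restricts the functional form of the generator or predictor [6, 7]. A second group restricts the factorization of the density. Mahajan et al. [2] characterize extrapolation in additive energy models by the discrete affine hull, and Yi et al. [4] prove affine hull guarantees for latent concept models. Bravo-Hermsdorff et al. [3] characterize identification by products and ratios in factor models; for the factorization here, their linear system is the affine hull condition. These criteria do not exploit the normalization of individual factors. Our model and question are those of [1]. Its non-identifiability statement for $\mathcal G_2$ holds in the worst case, by Proposition 2, but not at the models covered by Proposition 1 or Corollary 1.

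**Selection bias.** The idea that population independence can undo outcome-dependent sampling is due to earlier work, including Chatterjee and Carroll [8] and, closest to ours, Evans and Didelez [5]. Proposition 1 applies that idea. In those papers every outcome value is sampled, so the conditionals we seek would be directly observed. Lauritzen [9] showed that a child observed at a single value acts as an arbitrary factor on its parents, and rule (R1) extends this observation. Rule (R2) is related to the reductions of Armen and Evans [10].

**Proof techniques.** The last step of the proof of Theorem 1(a) is the coordinate-by-coordinate argument of Brook [11]. Lemma 3 is akin to results on the genericity of completeness conditions [12]. The tools taken from [13] and [14] are stated where they are used.

## B Main Proofs

### B.1 Proof of Proposition 1

Since $X_1$ is independent of $Z_2$ given $(X_2,Z_1)$, we have $a_u=p(x_1\mid u,Z_1=1)$ and $b_u=p(x_1\mid u,Z_1=0)$. Independence of $X_1$ and $X_2$ gives
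$$p(x_1)=P(Z_1=1\mid u)\,a_u(x_1)+P(Z_1=0\mid u)\,b_u(x_1).$$
So $p(x_1)$ lies on every line. Distinct lines meet at most once, so it is the only common point. As $a_u\neq b_u$, it follows that $\pi(u)=P(Z_1=1\mid u)$.

By Bayes' rule, the fraction in the statement is $P(Z_1=1\mid x_1,x_2)/P(Z_1=0\mid x_1,x_2)$. This equals $p(\mathbf x,1,1)/p(\mathbf x,0,1)$. ∎

### B.2 Proof of Proposition 2

Let $X_2$ be uniform on $\{1,2\}$, and let the specifications ignore $X_1$ and $X_3$. In the first model, take $p(\mathbf z\mid x_2)$ proportional to the following rows.

| | $(1,0)$ | $(0,1)$ | $(1,1)$ | $(0,0)$ |
|---|---|---|---|---|
| $x_2=1$ | $1$ | $\eta^4$ | $\eta$ | $\eta^3$ |
| $x_2=2$ | $\eta^4$ | $1$ | $\eta^3$ | $\eta$ |

The second model swaps the last two columns. In each row, the first two entries and the last two have the same product. Hence $Z_1$ and $Z_2$ are independent given $X_2$ in both models.

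Let $S=1$ exactly when $Z_1\ne Z_2$. The training laws agree. Each of the three probabilities in the statement equals $(\eta+\eta^3)/(1+\eta+\eta^3+\eta^4)\le\eta$. Given $\mathbf Z=(1,1)$, the two laws of $X_2$ are $(1,\eta^2)/(1+\eta^2)$ and $(\eta^2,1)/(1+\eta^2)$, which are at the stated distance. ∎

### B.3 Proof of Theorem 1(a)

Let $W$ be a nonempty set of features. By induction, every $v\in T(W)$ satisfies $W\subseteq\mathrm{pa}(v)\subseteq W\cup T(W)$. In particular, if $W\notin\Delta$, then all nodes of $T(W)$ are anchored. Write $x$ for a value of $W$ and $\omega$ for a value of $T(W)$. Then
$$q_p(\omega\mid x)=\prod_{v\in T(W)}p_v$$
is a probability density in $\omega$, and it determines the mechanisms in the tower.

Call $F(x,\omega)$ *lower-order* if
$$\sum_{J\subseteq W}(-1)^{|J|}F(a_J,x_{W\setminus J},\omega)=0\qquad\text{for all }a,x,\omega.\tag{1}$$
The alternating sum in (1) annihilates every function that ignores some coordinate of $W$. Conversely, fixing $a$ and solving (1) for the term $J=\emptyset$ writes a lower-order $F$ as a sum of such functions.

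We first show that any change of anchored mechanisms can be isolated in one tower.

**Lemma 1.** *For each node $v$, let $f_v$ be a continuous function of $\mathrm{fa}(v)$. Suppose that $\sum_vf_v$ does not depend on $\mathbf x$ whenever $\mathbf z\in\mathcal A$, and that $f_v\not\equiv0$ for some anchored $v$. Then there is an anchored $v_0$ with $f_{v_0}\not\equiv0$ such that, for $W=\mathrm{pa}(v_0)$, the function $F=\sum_{v\in T(W)}f_v$ is lower-order.*

*Proof.* Call $v$ *active* if $f_v\not\equiv0$. Call a feature set $U$ *terminal* if no active $u\in U$ satisfies $U\subseteq\mathrm{fa}(u)$.

The earliest active anchored node $v$ has a terminal parent set. Otherwise $\mathrm{pa}(v)\subseteq\mathrm{fa}(u)$ for an earlier active $u$, which must be free, and (R2) would make $v$ free. Among the terminal parent sets of active anchored nodes, choose $W=\mathrm{pa}(v_0)$ maximal under inclusion.

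We claim that every active $v$ with $W\subseteq\mathrm{fa}(v)$ lies in $T(W)$, and prove this along the topological order. Since $W$ is terminal, $v\notin W$. So $W\subseteq\mathrm{pa}(v)$, and $v$ is anchored. If $\mathrm{pa}(v)$ is terminal, it equals $W$ by maximality. Otherwise $W\subseteq\mathrm{pa}(v)\subseteq\mathrm{fa}(u)$ for an active parent $u$, and $u\in T(W)$ by induction. In both cases $v\in T(W)$.

By the claim, each $f_v$ with $v\notin T(W)$ ignores a coordinate of $W$. Applying the alternating sum to $\sum_vf_v$ therefore shows that $F$ satisfies (1) whenever $\mathbf z\in\mathcal A$.

Now fix $a$, $x$ and the feature coordinates of $\omega$. Each $f_v$ involves at most one specification. So the left side of (1), as a function of $\mathbf z$, is a relation on the specifications in $T(W)$. Since $W\notin\Delta$, rule (R1) forces this relation to be zero. ∎

The next two lemmas show that a generic tower admits no lower-order change.

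**Lemma 2.** *Suppose that $\kappa(W)<\infty$ and $\kappa(W)\theta(W)<1$. A generic $p$ has the following property, for both $h(t)=e^t-1$ and $h(t)=t$. If $F=\sum_{v\in T(W)}f_v$ is lower-order, with each $f_v$ a continuous function of $\mathrm{fa}(v)$, and*
$$\sum_\omega q_p(\omega\mid x)\,h(F(x,\omega))=0\quad\text{for all }x,\tag{2}$$
*then $F\equiv0$.*

*Proof.* All nodes of the tower are finite. Each $F(x,\cdot)$ lies in the space $H$ spanned by the functions of $\mathrm{fa}(v)\setminus W$, for $v\in T(W)$. Build $H$ in topological order. When $v$ is added, the functions of $\mathrm{pa}(v)\setminus W$ are already present, by Definition 2. So $v$ adds at most $(m_v-1)\prod_{u\in\mathrm{pa}(v)\setminus W}m_u$ dimensions, and $\dim H\le\kappa:=\kappa(W)$.

Let $\Gamma=\prod_{t\in W}\Gamma_t$ be a finite grid that uses all states of the finite features and rational states of the continuous ones. Require that $\theta_\Gamma=1-\prod_t(1-1/|\Gamma_t|)$ satisfy $\kappa\theta_\Gamma<1$. There are countably many such grids, and their union is dense. By continuity, it suffices to prove for each grid that, generically, every such $F$ vanishes on it.

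*Counting unknowns.* For nonempty $E\subseteq\Gamma$, let $L_E$ be the space of lower-order maps $\Gamma\to H$ that vanish outside $E$. By (1), for any $a\in\Gamma$, such a map is determined by its values on
$$K_a=\{x\in\Gamma:x_t=a_t\text{ for some }t\}.$$
Thus $\dim L_E\le\kappa|E\cap K_a|$. Averaging over $a$ gives
$$\dim L_E\le\kappa\theta_\Gamma|E|<|E|.\tag{3}$$

*Counting equations.* We use three standard facts about semialgebraic sets [13].

- Projections are semialgebraic and do not increase dimension.
- The dimension of a set is at most that of a projection plus the largest dimension of a fiber.
- A set of less than full dimension lies in the zero set of a nonzero polynomial.

At a fixed $x$, the tower's mechanisms form a point $\xi_x$ in a product $\Xi$ of open simplices. Put $D=\dim\Xi$. The resulting distribution of $\omega$ is polynomial in $\xi_x$ and can approach any point mass. So, if $F(x,\cdot)\ne0$, equation (2) at $x$ is a nontrivial polynomial equation in $\xi_x$.

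Consider the pairs $(h(F),(\xi_x)_{x\in\Gamma})$ such that $F\in L_E$ is nonzero at every point of $E$ and (2) holds on $\Gamma$. This set is semialgebraic. For $h(t)=e^t-1$, this is because $L_E$ is defined by linear equations with integer coefficients, which become binomial equations in $e^F$.

The first component ranges over a set of dimension at most $\dim L_E$. Each fiber has dimension at most $D|\Gamma|-|E|$. By (3), the projection to $\Xi^\Gamma$ has less than full dimension. Taking the union over $E$ and $h$, all exceptional $(\xi_x)_{x\in\Gamma}$ are zeros of one nonzero polynomial.

Finally, $p\mapsto(\xi_x)_{x\in\Gamma}$ is continuous and open, being the restriction of a continuous affine surjection onto a finite-dimensional space. The exceptional models therefore lie in a closed nowhere dense set. When all variables are finite, there is only one grid and this set is algebraic. ∎

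**Lemma 3.** *Suppose that all features in $W$ are continuous. A generic $p$ has the following property: if $p'$ is a model and $\log(q_{p'}/q_p)$ is lower-order, then $p'_v=p_v$ for all $v\in T(W)$.*

*Proof.* Let $\mathcal C_M$ be the set of products $\Phi=\prod_{t\in W}\phi_t$, where $\phi_t(x,\omega)$ is real and continuous, ignores $x_t$, and $\prod_t\|\phi_t\|_\infty\le M$. By (1), the ratio $q_{p'}/q_p$ lies in $\mathcal C_M$ for some integer $M$.

*An oscillation estimate.* Put $e_N(x)=\cos(N\prod_{t\in W}x_t)$. We claim that, for every real continuous $b$,
$$\sup_{\Phi\in\mathcal C_M}\Big|\iint e_N\,b\,\Phi\,dx\,d\omega\Big|\longrightarrow0\qquad(N\to\infty).\tag{4}$$
Let $k=|W|$. The box inequality, obtained by applying Cauchy–Schwarz once in each coordinate (see [14]), states that for bounded complex $f$ and each $\omega$,
$$\Big|\int f\,\Phi\,dx\Big|^{2^k}\le M^{2^k}\iint\prod_{J\subseteq W}f^{(J)}(a_J,x_{W\setminus J})\,da\,dx .$$
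Here $f^{(J)}$ is $f$ for even $|J|$ and $\bar f$ for odd $|J|$.

Take $f=e^{iN\prod_tx_t}\,b(\cdot,\omega)$. The integrand on the right is $e^{iN\prod_t(x_t-a_t)}$ times a bounded function independent of $N$. Under Lebesgue measure, $\prod_t(x_t-a_t)$ has an absolutely continuous law. So the integral tends to zero by the Riemann–Lebesgue lemma. Taking real parts and using dominated convergence in $\omega$ proves (4).

*The exceptional sets.* Fix $v\in T(W)$, a continuous function $g$ of $\mathrm{fa}(v)$, an integer $M$, and $\eta>0$. Put
$$w_p=g-\int g\,p_v\,dv,\qquad J_p(\Phi)=\iint q_p\,w_p\,\Phi\,dx\,d\omega .$$
Let $B$ be the set of models $p$ for which some $\Phi\in\mathcal C_M$ satisfies both $\int q_p\Phi\,d\omega\equiv1$ and $|J_p(\Phi)|\ge\eta$. We show that $B$ is nowhere dense.

Take any model $p$ and an open neighborhood $O$ of it. Shrink $O$ so that $|J_{\tilde p}(\Phi)-J_p(\Phi)|<\eta/2$ for all $\tilde p\in O$ and $\Phi\in\mathcal C_M$. Define $p^N$ by replacing $p_v$ with $p_v(1+\rho e_Nw_p)$. This mechanism is normalized because $W\subseteq\mathrm{pa}(v)$. Fix $\rho>0$ so small that $p^N\in O$ for all $N$.

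Suppose that $\tilde p\in O$, $\Phi\in\mathcal C_M$ and $\int q_{\tilde p}\Phi\,d\omega\equiv1$. Multiply this identity by $e_N$, integrate over $x$, and use $e_N^2=(1+e_{2N})/2$. We obtain
$$\frac\rho2|J_p(\Phi)|\le\Big|\int e_N\Big|+\Big|\iint e_Nq_p\Phi\Big|+\frac\rho2\Big|\iint e_{2N}q_pw_p\Phi\Big|+M\|q_{\tilde p}-q_{p^N}\|_{L^1}.$$
By (4), the first three terms tend to zero uniformly in $\Phi$. Hence, for a large $N$ and all $\tilde p$ sufficiently near $p^N$, every such $\Phi$ satisfies $|J_p(\Phi)|<\eta/2$, and so $|J_{\tilde p}(\Phi)|<\eta$. Thus $O$ contains a nonempty open set disjoint from $B$.

*Conclusion.* Exclude the sets $B$ for all $v$, all $M$, all rational $\eta>0$, and all $g$ in a countable dense set. Let $p$ be a remaining model, and let $p'$ be as in the statement. For $\Phi=q_{p'}/q_p$, we have $J_p(\Phi)=0$ for all $g$ in the dense set, and hence for all continuous $g$.

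Choose $g=p'_v/p_v$. Then $\iint q_{p'}(p'_v/p_v-1)=0$. Integrate out the nodes of the tower later than $v$, and then $v$ itself. What remains is the integral of the continuous nonnegative function $\int(p'_v-p_v)^2/p_v\,dv$ against a positive weight. Therefore $p'_v=p_v$. ∎

**Proof of Theorem 1(a).** By Assumption 3, Lemma 2 or Lemma 3 applies to the parent set of each anchored node. Let $p$ be generic for all these sets, and let $p'$ be equivalent to $p$. Put $f_v=\log(p'_v/p_v)$ and $R=\sum_vf_v$. For $\mathbf z\in\mathcal A$, we have $R(\mathbf x,\mathbf z)=\log(p'(\mathbf z)/p(\mathbf z))$.

Suppose that some anchored $f_v$ is nonzero. Lemma 1 gives $v_0$ and $W$ for which $F=\log(q_{p'}/q_p)$ is lower-order. Both $q_p$ and $q_{p'}$ are normalized, so $\int q_p(e^F-1)\,d\omega\equiv0$. Lemma 2 or 3 then gives $q_{p'}=q_p$, contradicting $f_{v_0}\not\equiv0$. So $p$ and $p'$ have the same anchored mechanisms.

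Now let $\mathbf x$ and $\mathbf x'$ differ only in coordinate $j$. The function
$$\mathbf z\mapsto R(\mathbf x,\mathbf z)-R(\mathbf x',\mathbf z)\tag{5}$$
is a constant plus a sum of functions of single specifications in $C_j$, and it vanishes on $\mathcal A$. By $(\star)$, it vanishes at $\mathbf z^*$. Changing one coordinate at a time shows that $R(\cdot,\mathbf z^*)$ is constant. Hence $p'(\cdot\mid\mathbf z^*)=p(\cdot\mid\mathbf z^*)$. ∎

### B.4 Proof of Theorem 1(b)

We construct models $p'$ with $p'(\mathbf x,\mathbf z)=c\,p(\mathbf x,\mathbf z)$ for all $\mathbf z\in\mathcal A$ and one constant $c$. Such a model gives the same training law under the same selection function.

**Lemma 4.** *Let $p$ be any model, and let $\ell$ be a relation on the specifications in $T(U)$ that takes a positive value. Put*
$$\Lambda(x_U,g)=\int q_p(\omega\mid x_U)\,e^{g\ell(\mathbf z)}\,d\omega .$$
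*For each continuous $\lambda(x_U)>1$, there is a unique $g(x_U)>0$ with $\Lambda(x_U,g(x_U))=\lambda(x_U)$. Moreover,*
$$p'(\mathbf x,\mathbf z)=\lambda(x_U)^{-1}e^{g(x_U)\ell(\mathbf z)}\,p(\mathbf x,\mathbf z)$$
*is a model.*

*Proof.* The function $\Lambda(x_U,\cdot)$ is convex, equals $1$ at $0$, and tends to infinity as $g\to\infty$. So it crosses $\lambda(x_U)$ exactly once on $(0,\infty)$, and is strictly below before the crossing and strictly above after it. These strict inequalities and the joint continuity of $\Lambda$ make $g$ continuous.

Since $U\subseteq\mathrm{pa}(v)$ throughout the tower, we can write $e^{g\ell}=\prod_{v\in T(U)}\phi_v$, with $\phi_v$ a positive continuous function of $\mathrm{fa}(v)$. Process the tower in reverse topological order. At $v$, normalize $p_v\phi_v$ to obtain $p'_v$. The normalizer is a function of $\mathrm{pa}(v)$. If $\mathrm{pa}(v)=U$, set it aside. Otherwise, multiply it into $\phi_u$, where $u$ is the parent given by Definition 2.

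At the end, $q_pe^{g\ell}=N(x_U)\,q_{p'}$, where $N$ is the product of the normalizers set aside. Integrating over $\omega$ gives $N=\lambda$. Leaving the mechanisms outside the tower unchanged proves the claim. ∎

Let $\mathcal A^+\supseteq\mathcal A$ be the set of combinations at which every relation on the specifications of every tower vanishes.

**Lemma 5.** *Let $U\in\Delta$. For every model $p$ and every positive continuous $\phi(x_U)$, there are a model $p'$ and a constant $c>0$ such that $p'=c\,\phi\,p$ whenever $\mathbf z\in\mathcal A^+$.*

*Proof.* The sets $U$ with this property include $\emptyset$ and are closed under subsets. It remains to check the two rules.

For (R1), take a nonzero relation, with its sign chosen so that it takes a positive value. Choose $c$ with $c\phi<1$, and apply Lemma 4 with $\lambda=1/(c\phi)$.

For (R2), let $\phi$ be a function of $\mathrm{fa}(X_j)$. Normalizing $\phi\,p_{X_j}$ gives $\phi p=N\tilde p$, where $\tilde p$ is a model and $N$ is a function of $\mathrm{pa}(X_j)$. Apply the property of $\mathrm{pa}(X_j)$ to $\tilde p$ and $N$. ∎

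**Proof of Theorem 1(b).** There are two cases.

*Case 1: $\mathbf z^*\in\mathcal A^+$.* Since $(\star)$ fails, some $C_j$ has a relation $\ell$ with $\ell(\mathbf z^*)=1$. Absorb its constant term and write $\ell=\sum_{Z_i\in C_j}\ell_i(z_i)$. Take any nonconstant continuous $g(x_j)$. Normalizing each $p_{Z_i}e^{g\ell_i}$ gives
$$e^{g(x_j)\ell(\mathbf z)}\,p=\tilde p\prod_{Z_i\in C_j}N_i,$$
where $\tilde p$ is a model and $N_i$ is a function of $\mathrm{pa}(Z_i)\in\Delta$.

Apply Lemma 5 to the $N_i$ one after another. This yields a model $p'$ with $p'=c\,e^{g\ell}p$ for $\mathbf z\in\mathcal A^+$. On $\mathcal A$ we have $p'=cp$, whereas $p'(\mathbf x\mid\mathbf z^*)\propto e^{g(x_j)}p(\mathbf x\mid\mathbf z^*)$. Identifiability thus fails at every model.

*Case 2: $\mathbf z^*\notin\mathcal A^+$.* Some tower $T(U)$ has a relation $\ell$ with $\ell(\mathbf z^*)>0$. Fix distinct values $x,x'$ of $U$, and put
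$$\mu(p)=\int\big(q_p(\omega\mid x)-q_p(\omega\mid x')\big)\,\ell(\mathbf z)\,d\omega .$$
This function is continuous, and it is polynomial along every segment of models. It is not identically zero: let the specifications of the tower concentrate near $\mathbf z^*$ at $x$, and near a point of $\mathcal A$ at $x'$. Since the set of models is convex, $\{\mu\neq0\}$ is open and dense.

Suppose that $\mu(p)\ne0$. The analytic functions $\Lambda(x,\cdot)$ and $\Lambda(x',\cdot)$ then have different derivatives at $0$, so they agree only at isolated points. Choose $g_0>0$ such that $\lambda:=\Lambda(x,g_0)>1$ and $\Lambda(x',g_0)\ne\lambda$. Lemma 4 with the constant $\lambda$ gives a model $p'$ and a function $g$ with $g(x)=g_0\ne g(x')$. On $\mathcal A$ we have $p'=p/\lambda$, whereas
$$p'(\mathbf x\mid\mathbf z^*)\propto e^{g(x_U)\ell(\mathbf z^*)}\,p(\mathbf x\mid\mathbf z^*)$$
differs from $p(\mathbf x\mid\mathbf z^*)$. ∎

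### B.5 Proof of Corollary 1

Here $T(U)$ is the class of specifications with parent set $U$. The family $\Delta$ consists of the sets of size at most one, together with the subsets of those $U$ whose class has a nonzero relation. The parent set $W$ of an anchored node has $2\le|W|\le k$. So $\kappa(W)\le r+1$ and $\theta(W)<\sum_{t\in W}1/m_t\le1/(r+1)$, and Assumption 3 holds.

(a) Each class has one member, and it has a nonzero relation exactly when that member is constant on $\mathcal A$. Since the parent sets are not nested, a free specification is either constant on $\mathcal A$ or the only child of its only parent. Thus each $C_j$ is a singleton or consists of constant specifications.

If every $z_i^*$ occurs in training, then $\mathbf z^*$ agrees on $C_j$ with a training combination, and $(\star)$ holds. If some $z_i^*$ does not occur, then $Z_i$ is constant and hence free. The indicator of $z_i=z_i^*$ is then a relation that violates $(\star)$.

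(b) If no class has a nonzero relation, then $C_j$ is the class of $\{X_j\}$, and $(\star)$ holds for all targets. If the class of $U$ has a nonzero relation, then that class lies in $C_j$ for each $X_j\in U$, and $(\star)$ fails for some target.

So all targets are generically identifiable exactly when $\mathcal A$ affinely spans the coordinates of each class. This requires $r+1$ combinations. To attain the bound, take $\mathbf 0$ and, for $t=1,\dots,r$, the combination that switches on exactly the $t$-th member of each class that has one. ∎

### B.6 Proof of Theorem 2

Let $p$ be generic for Lemma 2 at the parent sets of all anchored nodes. For $p'\in\mathcal M_\tau$, define $f_v$ and $R$ as in B.3, and put
$$\varepsilon=\max_{\mathbf z\in\mathcal A}\mathrm{TV}\big(p'(\cdot\mid\mathbf z),p(\cdot\mid\mathbf z)\big).$$
Implied constants below do not depend on $p'$. All conditionals $p(\mathbf x\mid\mathbf z)$ and $p'(\mathbf x\mid\mathbf z)$ are at least $\tau^{d+n}$. Hence $R=\log(p'(\mathbf z)/p(\mathbf z))+O(\varepsilon)$ for $\mathbf z\in\mathcal A$.

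Let $\mathcal L$ be the linear space of functions of $(\mathbf x,\mathbf z)$, $\mathbf z\in\mathcal A$, spanned by the functions of $\mathbf z$ and the functions of $\mathrm{fa}(v)$ for free $v$. For a tuple $f^\circ=(f_v)_{v\text{ anchored}}$, let $\delta(f^\circ)$ be the distance of its sum from $\mathcal L$. This is a seminorm, and the tuple arising from $p'$ satisfies $\delta(f^\circ)=O(\varepsilon)$.

A tuple with $\delta(f^\circ)=0$ must be zero in each of two situations:

- (i) $\int p_ve^{f_v}\,dv\equiv1$ for every anchored $v$;
- (ii) $\int p_vf_v\,dv\equiv0$ for every anchored $v$.

To see this, suppose that it is nonzero. Complete it with functions at the free nodes so that Lemma 1 applies. The resulting $F$ satisfies (2), with $h(t)=e^t-1$ in (i) and $h(t)=t$ in (ii). So $F=0$ by Lemma 2. In (i), the mechanisms $p_ve^{f_v}$ and $p_v$ then give the same tower density, so they coincide. In (ii), the summands of $F$ are orthogonal under $q_p(\cdot\mid x)$, so each vanishes. Both conclusions contradict $f_{v_0}\not\equiv0$.

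Next we show that $\|f^\circ\|=O(\delta(f^\circ))$ on $\mathcal M_\tau$. Otherwise there is a sequence with $\|f^\circ_k\|>k\,\delta(f^\circ_k)$. By compactness and (i), $f^\circ_k\to0$. Along a subsequence, $f^\circ_k/\|f^\circ_k\|$ converges to a unit vector $w$ with $\delta(w)=0$. Dividing $\int p_v(e^{f_{k,v}}-1)\,dv=0$ by $\|f^\circ_k\|$ and passing to the limit shows that $w$ satisfies (ii). This is a contradiction. Hence $\|f^\circ\|=O(\varepsilon)$.

It follows that the function (5) is uniformly within $O(\varepsilon)$ of an additive function of the specifications in $C_j$, and that this additive function is $O(\varepsilon)$ on $\mathcal A$. By $(\star)$, its value at $\mathbf z^*$ is a fixed linear combination of its values on $\mathcal A$. Changing at most $d$ coordinates, we find that $R(\cdot,\mathbf z^*)$ is within $O(\varepsilon)$ of a constant. Therefore
$$\mathrm{TV}\big(p'(\cdot\mid\mathbf z^*),p(\cdot\mid\mathbf z^*)\big)=O(\varepsilon).$$

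For $p'=\hat p$, the triangle inequality gives $\varepsilon\le2\sum_{\mathbf z\in\mathcal A}\mathrm{TV}(e_{\mathbf z},p(\cdot\mid\mathbf z))$. By Cauchy–Schwarz, each summand has expectation at most $\frac12\big(\prod_jm_{X_j}/N_{\mathbf z}\big)^{1/2}$. ∎

## C Discussion of Conditions and Assumptions

**Some condition on the number of states is necessary.** Take $\mathcal G_2$ with all variables binary and $\mathcal A=\{(1,0),(0,1)\}$. Both specifications are anchored, so $(\star)$ holds. We show that the target $(1,1)$ is nevertheless generically non-identifiable.

Generically $a_u\ne b_u$. Replace $P(X_1=1)$ by a nearby value $\alpha$, and define $\pi_\alpha(u)$ by
$$\alpha=\pi_\alpha(u)a_u(1)+(1-\pi_\alpha(u))b_u(1).$$
Bayes' rule gives a mechanism for $Z_1$ that preserves $a_u$ and $b_u$. Do the same for $X_3$ and $Z_2$, with a parameter $\beta$ and weights $\gamma_\beta(u)$.

It remains to preserve the two observed laws of $X_2$. They are proportional to $p(u)\pi_\alpha(u)(1-\gamma_\beta(u))$ and $p(u)(1-\pi_\alpha(u))\gamma_\beta(u)$. A suitable new $p(u)$ preserves both exactly when $\varphi(\alpha)-\psi(\beta)$ is unchanged, where
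$$\varphi(\alpha)=\operatorname{logit}\pi_\alpha(1)-\operatorname{logit}\pi_\alpha(0)$$
and $\psi$ is defined in the same way from $\gamma_\beta$.

At the true model, the derivative of $\operatorname{logit}\pi_\alpha(u)$ is $1/\operatorname{Cov}(X_1,Z_1\mid X_2=u)$. So $\varphi'$, and likewise $\psi'$, is generically nonzero, and there is a curve of equivalent models along which $\varphi$ varies. Since $p(u\mid1,1)\propto p(u\mid0,1)\,\pi_\alpha(u)/(1-\pi_\alpha(u))$, the target varies along it.

**Genericity for continuous variables.** Suppose that $\kappa(W)<\infty$ for the parent set $W$ of every anchored node. Then only Lemma 2 is needed. The exceptional set in Theorem 1(a) is covered by countably many nontrivial polynomial equations, each in finitely many values of the mechanisms. It therefore has probability zero whenever those values are drawn with a joint density. Independent Gaussian process logits with strictly positive definite covariance are an example, however smooth their paths.

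This case includes finite specifications with any feature graph in which the parents of each feature are pairwise adjacent, such as independent features or a rooted forest. In such a graph, each nonempty parent set of a feature lies in the family of its latest member. So (R2) makes every feature free, and the relevant towers contain only specifications.

When $\kappa(W)=\infty$, Lemma 3 gives genericity in the supremum norm only. It makes no assertion about smooth or parametric subfamilies.
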